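\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{^{\sf T}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\J{\mathcal{J}}
\def\Q{\mathcal{Q}}
\def\wt{\widetilde}
\def\res{\mathrm{res}}
\def\prox{\mathrm{prox}}

\begin{document}

\title{A necessary and sufficient condition for the $\mathcal{O}(1/k)$ last-iterate rate of multi-parameterized proximal point algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
The relaxed multi-parameterized proximal point algorithm of Bai, Guo and Chang has an ergodic $\mathcal{O}(1/k)$ rate on linearly constrained convex problems. In this paper we characterize the objective functions and constraint matrices for which its last iterate has the same rate, uniformly in the right-hand side, the linear cost and the starting point. The criterion does not involve the parameters of the algorithm. It rests on a dimension-free estimate that carries resolvent bounds over from the linearized iteration to the nonlinear one. For $l_1$-minimization, linear programming and all other polyhedral problems, we also determine the worst-case last-iterate residual for each individual matrix, up to constants that depend only on the relaxation factor and an additive term of order $1/k$.

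\section{Introduction}
The problem studied in this paper is the linearly constrained convex program
\begin{equation}\label{P}
\min\{f(x)\mid Ax=b,\ x\in\X\},
\end{equation}
with $A\in\R^{m\times n}$, $b\in\R^m$, a proper closed convex function $f$, and a closed convex set $\X$ that meets the domain of $f$. Its primal-dual solutions are the points $w^*\in\M=\X\times\R^m$ such that
\[
f(x)-f(x^*)+(w-w^*)\tr\J(w^*)\ge0\quad\forall w\in\M,\qquad
w=\begin{pmatrix}x\\ \lambda\end{pmatrix},\quad
\J(w)=\begin{pmatrix}-A\tr\lambda\\ Ax-b\end{pmatrix}.
\]
They form a set $\M^*$, which is supposed to be nonempty.

Many methods for (\ref{P}) apply the proximal point algorithm (PPA) \cite{R76} to this variational inequality in a metric $G$ that makes the subproblem easy. Examples are the linearized augmented Lagrangian method \cite{YY13}, the customized PPA \cite{HYZ13} and the primal-dual hybrid gradient method (PDHG) \cite{CP11}. Bai, Guo and Chang \cite{BGC19} placed them in one family, the relaxed multi-parameterized PPA (RM-PPA). Their main theorem \cite[Theorem 3.1]{BGC19} states that the iterates converge and that the average $\mathbf w_t$ of the first $t+1$ proximal points satisfies
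\begin{equation}\label{erg}
f(\mathbf x_t)-f(x)+(\mathbf w_t-w)\tr\J(w)\le\frac{\|w^0-w\|_G^2}{2\sigma(t+1)}\qquad\forall w\in\M,
\end{equation}
where $\sigma$ is the relaxation factor. Averaging destroys sparsity, so a bound of this order for the last iterate is desirable.

In general the last iterate is slower. Its residual is $\mathcal O(1/\sqrt k)$ \cite{BL78}, and $o(1/\sqrt k)$ on each instance \cite{DY14}. The order $1/\sqrt k$ is tight for the PPA in the worst case \cite{GY20}. The order $1/k$ is classical for subdifferentials \cite{BL78} and, in continuous time, for angle-bounded operators \cite{BH77}, but $\J$ is skew-symmetric. It can also be obtained by changing the algorithm, for instance by Halpern's anchoring \cite{L21}. For the unchanged iteration, better rates follow from error bounds or from identification of the active set \cite{BLT15,LY23}, with constants that depend on the instance. Closest in spirit to our work is the theorem of Jiang \cite{J26} that PDHG for semidefinite programming has uniform local linear convergence exactly under metric subregularity.

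We determine when the last iterate of RM-PPA has an $\mathcal O(1/k)$ bound that, like (\ref{erg}), is unaffected by changing $b$ or adding a linear term to $f$. The results are the following.
\begin{itemize}
\item Theorem \ref{band} is a nonasymptotic last-iterate bound for an arbitrary convex $f$, expressed through the linearizations of the iteration. Its constant depends only on $\sigma$.
\item Theorem \ref{main}, the main result, gives a necessary and sufficient condition on $(f,\X,A)$ for the uniform $\mathcal O(1/k)$ rate of the residual, of the gap in (\ref{erg}), and of the feasibility error. For example, the condition holds for $\|x\|_1$ with every $A$. It fails for $\|x\|_2$ whenever $A\ne0$ has a nontrivial kernel.
\item Theorem \ref{poly} gives matching upper and lower bounds for every polyhedral objective, every matrix and every $k$.
\end{itemize}
Necessity concerns uniform bounds only: an individual instance may converge faster. We make no attempt to optimize constants.

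For a power-bounded \emph{linear} operator $T$, the estimate $\|T^k-T^{k+1}\|=\mathcal O(1/k)$ is equivalent to Ritt's resolvent condition \cite{Ly99,NZ99}; see \cite{S15} for quantitative results obtained by Fourier methods. Theorem \ref{band} is a nonlinear counterpart of the sufficiency part. The linear theorem cannot be applied directly, because the Jacobian may change discontinuously at every step. Other borrowed ideas are credited where they are used.

\section{Main Algorithm}
Let $h$ be the sum of $f$ and the indicator function of $\X$. We fix $h$ and $A$ and consider the problems
\begin{equation}\label{Pbc}
\min\{h_c(x):=h(x)-c\tr x\mid Ax=b\}
\end{equation}
for all $(b,c)$ that admit a primal-dual solution $w^*$. Problem (\ref{P}) is the case $c=0$. The proximal matrix and the parameter region of \cite{BGC19} are
\begin{equation}\label{G}
G=\begin{bmatrix}rI_n+\frac{(\theta-1)^2-\rho}{s}A\tr A&(\theta-1)A\tr\\ (\theta-1)A&sI_m\end{bmatrix},\qquad
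\begin{array}{l}\theta\in\R,\quad\rho\le1,\quad\sigma\in(0,2),\\ r,s>0,\quad rs>\|A\tr A\|_2.\end{array}
\end{equation}

\begin{algorithm}[RM-PPA \cite{BGC19}]\label{alg}
Choose parameters as in (\ref{G}) and $w^0\in\R^{n+m}$. For $k=0,1,\dots$ compute
\begin{align*}
\wt x^k&=\arg\min_x\Big\{h_c(x)+\frac r2\Big\|x-x^k-\frac1rA\tr\Big[\lambda^k-\frac{2-\theta}{s}(Ax^k-b)\Big]\Big\|^2+\frac{1-\rho}{2s}\|A(x-x^k)\|^2\Big\},\\
\wt\lambda^k&=\lambda^k-\frac1s\big[\theta(A\wt x^k-b)+(1-\theta)(Ax^k-b)\big],\\
w^{k+1}&=w^k-\sigma(w^k-\wt w^k).
\end{align*}
\end{algorithm}

\begin{remark}
The first two steps are equivalent to
\begin{equation}\label{inc}
G(w^k-\wt w^k)\in\big(\partial h_c(\wt x^k)\times\{0\}\big)+\J(\wt w^k),
\end{equation}
which is the relation analyzed in \cite{BGC19}. The last term of the subproblem is printed there with the factor $\rho-1$, whereas (\ref{inc}) gives $1-\rho$. The two agree for the practical choice $\rho=1$.
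\end{remark}

With the linear map $\eta(w)=\lambda+\frac{\theta-1}{s}Ax$ we have
\begin{equation}\label{eta}
\|w\|_G^2=r\|x\|^2-\frac\rho s\|Ax\|^2+s\|\eta(w)\|^2,\qquad s\,\eta(w^k-\wt w^k)=A\wt x^k-b.
\end{equation}
In particular $G$ is positive definite. The map $P:w^k\mapsto\wt w^k$ is the resolvent of a maximal monotone operator in the $G$-metric, so it is firmly nonexpansive. Put
\[
F=\sigma(I-P),\qquad T=I-F,\qquad d(w,w')=\langle w-w',Fw-Fw'\rangle_G.
\]
Then $w^{k+1}=Tw^k$ and
\begin{equation}\label{avg}
\|Fw-Fw'\|_G^2\le\sigma d(w,w'),\qquad \|Tw-Tw'\|_G^2\le\|w-w'\|_G^2-(2-\sigma)d(w,w').
\end{equation}
Write $R=\|w^0-w^*\|_G$ and $\res_k=\|w^k-\wt w^k\|_G$. By (\ref{avg}), all $w^k$ and $\wt w^k$ lie within distance $R$ of $w^*$, the sequence $\res_k$ is nonincreasing, and
\begin{equation}\label{sqrt}
\res_k\le R/\sqrt{\sigma(2-\sigma)(k+1)}.
\end{equation}

The residual controls the other errors. Indeed, (\ref{inc}), the skew-symmetry of $\J$ and (\ref{eta}) give
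\begin{gather}
h_c(\wt x^k)-h_c(x)+(\wt w^k-w)\tr\J(w)\le\res_k\,(R+\|w-w^*\|_G)\qquad\forall w\in\M,\label{gap}\\
\|A\wt x^k-b\|\le\sqrt s\,\res_k,\qquad |h_c(\wt x^k)-h_c(x^*)|\le\res_k\,(R+\sqrt s\|\lambda^*\|).\label{obj}
\end{gather}
For the last estimate, take $w=(x^*,0)$ in (\ref{gap}) and use $h_c(\wt x^k)-h_c(x^*)\ge(\lambda^*)\tr(A\wt x^k-b)$. Our object of study is therefore the worst-case residual
\[
W(k)=\sup\big\{\res_k/R\ \big|\ b,\ c,\ w^*\mbox{ a solution for }(b,c),\ w^0\ne w^*\big\}.
\]

We describe $W$ through the second-order models of $h$, in the sense of Rockafellar \cite{R85}. Let $\Q$ be the set of Jacobians of $\prox_h=(I+\partial h)^{-1}$ at its points of differentiability. Since $\prox_h$ is the nonexpansive gradient of a convex function, each $Q\in\Q$ is symmetric with eigenvalues $t_j\in[0,1]$. Any such matrix equals $\prox_q$, where, in an orthonormal eigenbasis and with $\infty\cdot0=0$,
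\[
q(x)=\frac12\sum_j\frac{1-t_j}{t_j}x_j^2,\qquad q^*(y)=\frac12\sum_j\frac{t_j}{1-t_j}y_j^2 .
\]
For $Q\in\Q$ we call $q$ a \emph{model} of $h$. On the problem $\min\{q(x)\mid Ax=0\}$ the maps $P,F,T$ are matrices, denoted by $P_Q,F_Q,T_Q$. For $a>0$ define
\begin{equation}\label{delta}
\delta(a)=\inf\left\{\frac{q(x)+q^*(y)}{a}+\frac{\|Ax-a\lambda\|^2+\|A\tr\lambda-y-ax\|^2}{a^2}\right\},
\end{equation}
the infimum being over all models $q$ and all $x,y\in\R^n$, $\lambda\in\R^m$ with $\|x\|^2+\|\lambda\|^2=1$.

\begin{remark}\label{models}
The number $\delta(a)$ is small when $a$ is nearly a singular value of $A$ along a subspace on which $h$ is flat and across which $h$ is steep. Two cases will be used below.
\begin{itemize}
\item If $h$ is polyhedral, the graph of $\partial h$ is a finite union of products of two polyhedra with orthogonal affine hulls. Hence $\Q$ consists of the orthogonal projectors onto finitely many subspaces $E$, and the models are their indicator functions. Here $\delta(a)=0$ exactly when $a$ is a singular value of some restriction $A|_E$.
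\item If $h$ is separable, that is, a sum of convex functions of single coordinates, then every $Q\in\Q$ is diagonal.
\end{itemize}
\end{remark}

\section{Convergence Analysis}
Three lemmas precede the theorems. The letter $C$ stands for positive constants that depend only on $\sigma$ and may change from line to line. Norms and inner products are extended to complex vectors in the Hermitian way. We use two elementary properties of a bi-Lipschitz bijection of a Euclidean space: it preserves null sets, and if it is differentiable at a point, then its inverse is differentiable at the image point.

\begin{lemma}\label{lin}
For each $(b,c)$ and almost every $w$, we have $\nabla P(w)=P_Q$ for some $Q\in\Q$. Conversely, for each $Q\in\Q$ there are $(b,c)$ and a solution $w^*$ with $\nabla P(w^*)=P_Q$. In particular,
\begin{equation}\label{lower}
W(k)\ge\sup_{Q\in\Q}\|(I-P_Q)T_Q^k\|_G.
\end{equation}
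\end{lemma}
\noindent{\bf Proof } With $x=\prox_h(u)$, define the Lipschitz map
\[
\Psi(u,\lambda)=\begin{pmatrix}x\\ \lambda\end{pmatrix}+G^{-1}\begin{pmatrix}u-x-c-A\tr\lambda\\ Ax-b\end{pmatrix}.
\]
The pairs $(x,u-x)$ parametrize the graph of $\partial h$. So by (\ref{inc}), $w=\Psi(u,\lambda)$ holds exactly when $(x,\lambda)=Pw$ and $u-x-c-A\tr\lambda$ is the first block of $G(w-Pw)$. Thus $\Psi$ is a bi-Lipschitz bijection.

If $\nabla\prox_h(u)=Q$, then $\Psi$ is differentiable at $(u,\lambda)$, and its derivative is the corresponding matrix $\Psi_Q$ of the model problem. Hence $P$ is differentiable at $\Psi(u,\lambda)$ with derivative
\begin{equation}\label{PQ}
P_Q=\mathrm{Diag}(Q,I_m)\,\Psi_Q^{-1}.
\end{equation}
Rademacher's theorem gives the first claim. For the second, choose $x^*=\prox_h(u)$, $\lambda^*=0$, $c=u-x^*$ and $b=Ax^*$, so that $w^*=\Psi(u,0)$ is a solution. Differentiating $w^0\mapsto w^k-\wt w^k$ at $w^*$ gives (\ref{lower}). $\ \blacksquare$
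\medskip

For $K\ge1$ and a frequency $\xi\in(0,1]$, consider the resolvent condition
\begin{equation}\label{ritt}
\xi\|Y\|_G\le K\|(e^{i\xi}I-T_Q)Y\|_G\qquad\forall Q\in\Q,\ \forall Y\in\mathbb C^{n+m}.
\end{equation}
The next lemma transfers it to the nonlinear map. Its starting point is Zarantonello's observation \cite{Z71} that a nonexpansive map is nearly affine on the convex hull of a set on which it is nearly isometric. In the next two proofs all norms and inner products are those of $G$.

\begin{lemma}\label{transfer}
Assume (\ref{ritt}). Let $z_1,\dots,z_p\in\R^{n+m}$, and let $g_j\in\mathbb C$ satisfy $\sum_jg_j=0$ and $|g_j|\le1/p$. Put $Y=\sum_jg_jz_j$, $V=\sum_jg_jFz_j$ and $\bar d=p^{-2}\sum_{j,l}d(z_j,z_l)$. Then
\[
\|Y\|_G\le\frac K\xi\|V-(1-e^{i\xi})Y\|_G+21K\sqrt{\bar d/\xi}.
\]
\end{lemma}
\noindent{\bf Proof } Let $\tau=1/\xi$. As $F$ is monotone and Lipschitz, $I+\tau F$ is a bi-Lipschitz bijection and $U=2(I+\tau F)^{-1}-I$ is nonexpansive. Put
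\[
D(u,u')=\|u-u'\|^2-\|Uu-Uu'\|^2\ge0,\qquad u_j=z_j+\tau Fz_j.
\]
Then $Uu_j=z_j-\tau Fz_j$, and the numbers $D_{jl}=D(u_j,u_l)=4\tau d(z_j,z_l)$ have mean $\bar D=4\tau\bar d$.

Write $g_j=g_j^1+ig_j^2$. For $t\in[-\frac12,\frac12]^2$, the weights $\kappa_j=1/p+t_1g_j^1+t_2g_j^2$ sum to one and lie in $[\frac1{4p},\frac2p]$. For $\ell=1,2$ set
\[
u(t)=\sum_j\kappa_ju_j,\quad\Delta(t)=Uu(t)-\sum_j\kappa_jUu_j,\quad y_\ell=\sum_jg_j^\ell u_j,\quad y'_\ell=\sum_jg_j^\ell Uu_j.
\]
Expanding the squares gives
\begin{align*}
\sum_j\kappa_jD(u(t),u_j)+\|\Delta(t)\|^2&=\frac12\sum_{j,l}\kappa_j\kappa_lD_{jl}\le2\bar D,\\
2\langle\Delta(t),y'_\ell\rangle&=\sum_jg_j^\ell\Big[D(u(t),u_j)-\sum_l\kappa_lD_{jl}\Big],\\
\|y_\ell\|^2-\|y'_\ell\|^2&=-\frac12\sum_{j,l}g_j^\ell g_l^\ell D_{jl}\le\bar D/2.
\end{align*}
The first line yields $\frac1p\sum_jD(u(t),u_j)\le8\bar D$. The second then yields $|2\langle\Delta(t),y'_\ell\rangle|\le10\bar D$.

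For a small vector $o$, let $\Delta_o(t)=U(u(t)+o)-\sum_j\kappa_jUu_j$. This Lipschitz function differs from $\Delta$ by at most $\|o\|$. Nonexpansiveness gives $\|\partial_\ell\Delta_o+y'_\ell\|\le\|y_\ell\|$ almost everywhere, so
\[
\|\partial_\ell\Delta_o\|^2\le\bar D/2-2\langle\partial_\ell\Delta_o,y'_\ell\rangle.
\]
On integration over the square, the last term reduces to boundary values. Therefore
\begin{equation}\label{energy}
\int\big(\|\partial_1\Delta_o\|^2+\|\partial_2\Delta_o\|^2\big)\,dt\le41\bar D+\mathcal O(\|o\|).
\end{equation}

By Lemma \ref{lin} and Fubini's theorem, for almost every $o$ the map $U$ is differentiable at $u(t)+o$ for almost every $t$, with derivative $2(I+\tau F_Q)^{-1}-I$ for some $Q\in\Q$. At such a point,
\[
\partial_1\Delta_o+i\partial_2\Delta_o=2(Y'-Y),\qquad Y':=(I+\tau F_Q)^{-1}(Y+\tau V),
\]
because $y_1+iy_2=Y+\tau V$ and $y'_1+iy'_2=Y-\tau V$. By (\ref{energy}), we may choose $t$ so that $\|Y'-Y\|^2\le41\tau\bar d+\mathcal O(\|o\|)$.

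Let $\zeta=1-e^{i\xi}$, so that $|\zeta|\le\xi$. Since $F_QY'=V+\xi(Y-Y')$,
\[
\|(e^{i\xi}I-T_Q)Y'\|=\|F_QY'-\zeta Y'\|\le\|V-\zeta Y\|+2\xi\|Y-Y'\|.
\]
Now (\ref{ritt}) gives $\|Y\|\le\frac K\xi\|V-\zeta Y\|+3K\|Y-Y'\|$, and it remains to let $o\to0$. $\ \blacksquare$
\medskip

We next bound the time for which the steps $v_k=Fw^k=w^k-w^{k+1}$ can keep their size.

\begin{lemma}\label{plateau}
Let $0<\alpha\le\beta\le1$, and assume (\ref{ritt}) for all $\xi\in[\alpha,\beta]$. If $\epsilon>0$ and $\epsilon/2\le\|v_k\|_G\le\epsilon$ for $N$ consecutive indices, then
\[
N\le C_1\Big(\frac{NR^2\alpha^2}{\epsilon^2}+\frac{K^5}{\alpha}+\frac1{\beta^2}\Big),
\]
where $C_1$ depends only on $\sigma$.
\end{lemma}
\noindent{\bf Proof } Renumber these indices as $0,\dots,N-1$. Summing the second inequality of (\ref{avg}) gives
\begin{equation}\label{budget}
\sum_{k\ge0}d(w^{k+j},w^{k+l})\le\frac{\|w^j-w^l\|^2}{2-\sigma}\le\frac{(j-l)^2\epsilon^2}{2-\sigma}\qquad(j,l\ge0).
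\end{equation}
Put $\bar v_k=v_k$ for $0\le k<N$ and $\bar v_k=0$ for all other integers $k$. On $[-\pi,\pi]$ define the even measure
\[
d\mu(t)=\frac1{2\pi}\Big\|\sum_k\bar v_ke^{-ikt}\Big\|^2dt.
\]
By Parseval's identity its mass lies between $N\epsilon^2/4$ and $N\epsilon^2$. We bound this mass on three ranges, using the Fej\'er kernel
\[
\Phi_L(t)=\Big|\frac1L\sum_{j=0}^{L-1}e^{ijt}\Big|^2=\frac{\sin^2(Lt/2)}{L^2\sin^2(t/2)}.
\]
It satisfies $\Phi_L(t)\ge4/\pi^2$ for $|t|\le\pi/L$, and $\sum_{l=0}^{L-1}\Phi_L(t-2\pi l/L)=1$.

\emph{High frequencies.} By (\ref{avg}) and (\ref{budget}), $\int|1-e^{it}|^2d\mu=\sum_k\|\bar v_{k+1}-\bar v_k\|^2\le C\epsilon^2$. Hence
\begin{equation}\label{high}
\mu\{|t|\ge\beta/2\}\le C\epsilon^2/\beta^2.
\end{equation}

\emph{Low frequencies.} Let $H=\lceil1/(2\alpha)\rceil$, so that $2\alpha\le\pi/H$. For $0\le k\le N-H$, the mean $\frac1H\sum_{j=0}^{H-1}\bar v_{k+j}$ equals $(w^k-w^{k+H})/H$ and has norm at most $2R/H$. It is nonzero for at most $2H$ other $k$, and there its norm is at most $\epsilon$. The squared norms of these means sum to $\int\Phi_H\,d\mu$. Hence
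\begin{equation}\label{low}
\mu\{|t|\le2\alpha\}\le C(NR^2\alpha^2+\epsilon^2/\alpha).
\end{equation}

\emph{Middle frequencies.} Let $M\ge1$ be an integer, to be chosen below. Consider all pairs of integers $(L,l)$ such that $L$ is a power of two, $M\le l\le2M$, and $\xi:=2\pi l/L\in[\alpha,\beta]$. For such a pair, define $\phi_j$ by $\sum_j\phi_jz^j=\big(\frac1L\sum_{j=0}^{L-1}z^j\big)^2$. Then $0\le\phi_j\le1/L$, $|\phi_j-\phi_{j-1}|\le1/L^2$ and $\sum_j\phi_j=1$. Put
\[
\psi_j=\phi_je^{-ij\xi},\qquad g_j=\psi_j-\psi_{j-1},\qquad Y_k=\sum_j\psi_j\bar v_{k+j}.
\]
The $g_j$ vanish outside $0\le j<2L$, sum to zero, and satisfy $|g_j|\le L^{-2}+\xi/L\le2\xi/L$. For $0\le k\le N-2L$, summation by parts gives
\[
Y_k=\sum_jg_jw^{k+j},\qquad Y_k-Y_{k+1}=\sum_jg_jFw^{k+j}.
\]
Apply Lemma \ref{transfer} to the $2L$ points $w^{k+j}$ and the coefficients $g_j/(4\xi)$. This yields
\[
\|Y_k\|\le\frac K\xi\|Y_{k+1}-e^{i\xi}Y_k\|+84K\sqrt{\xi\bar d_k},
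\]
where $\sum_k\bar d_k\le CL^2\epsilon^2$ by (\ref{budget}). At most $4L$ other $Y_k$ are nonzero, and each has norm at most $\epsilon$.

We square, sum over $k$ and use Parseval's identity. Since $L\xi=2\pi l$, we have $|e^{it}-e^{i\xi}|^2\Phi_L(t-\xi)=4L^{-2}\sin^2(Lt/2)$, and therefore
\begin{equation}\label{one}
\int\Phi_L(t-\xi)^2d\mu\le\frac{K^2}{M^2}\int\sin^2(Lt/2)\,\Phi_L(t-\xi)\,d\mu+CK^2ML\epsilon^2.
\end{equation}
Now we sum (\ref{one}) over all pairs $(L,l)$, treating its three terms in turn.
\begin{itemize}
\item Given $t\in[2\alpha,\beta/2]$, choose $L$ with $M\le Lt/(2\pi)<2M$, and let $l$ be an integer nearest to $Lt/(2\pi)$. Then $|t-\xi|\le\pi/L\le t/2$, so this pair is one of those considered. Thus the left-hand sides sum to at least $(4/\pi^2)^2\mu([2\alpha,\beta/2])$.
\item The sum of $\sin^2(Lt/2)\Phi_L(t-\xi)$ is bounded by an absolute constant. Indeed, $L>2M$, so the terms with a given $L$ contribute at most $\min\{1,L^2t^2\}$. Except for at most three values of $L$, we have $L|t|\le\pi M$ or $L|t|\ge8\pi M$. In both cases $L|t-\xi|\ge\max\{\pi M,L|t|/2\}$. Also $|\sin\frac{t-\xi}2|\ge|t-\xi|/5$, because $|t-\xi|\le\pi+1$. Hence $\Phi_L(t-\xi)\le50/(\pi ML|t|)$, and such an $L$ contributes at most $\min\{L^2t^2,32/(L|t|)\}$. These numbers have a bounded sum over the powers of two.
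\item Since $L\le4\pi M/\alpha$, the sum of $L$ over all pairs is at most $16\pi M^2/\alpha$.
\end{itemize}
As $\mu$ is even, there is an absolute constant $C_0\ge1$ with
\[
\mu\{2\alpha\le|t|\le\beta/2\}\le C_0\frac{K^2}{M^2}N\epsilon^2+\frac{CK^2M^3\epsilon^2}{\alpha}.
\]
Take $M=\lceil\sqrt{8C_0}\,K\rceil$, so that the first term is at most $N\epsilon^2/8$. Adding (\ref{high}) and (\ref{low}) and comparing with the lower bound $N\epsilon^2/4$ on the mass proves the lemma. $\ \blacksquare$

\begin{theorem}\label{band}
Let $\alpha\ge0$, $\beta\in(0,1]$ and $K\ge1$, and assume (\ref{ritt}) for all $\xi>0$ with $\alpha\le\xi\le\beta$. Then, for all $k\ge0$,
\[
W(k)\le C\left(\frac{K^5}{k+1}+\alpha+\frac{e^{-\beta^2k/C}}{\sqrt{k+1}}\right),
\]
where $C$ depends only on $\sigma$.
\end{theorem}
\noindent{\bf Proof } The numbers $\varrho_j=\|v_j\|_G/(R\sqrt{2C_1})$ are nonincreasing, and $\varrho_j\le C/\sqrt{j+1}$ by (\ref{sqrt}). It suffices to bound $\varrho_k$. If $\varrho_k\le\alpha$, there is nothing to prove. If $\varrho_k>\beta$, then $\beta^2(k+1)\le C$, and (\ref{sqrt}) gives the claim.

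Otherwise choose $p\ge0$ with $2^{-p-1}\beta<\varrho_k\le2^{-p}\beta$. For $l=0,\dots,p$, apply Lemma \ref{plateau} on the band $[2^{-l}\beta,\beta]$ with $\epsilon=2^{-l}\beta R\sqrt{2C_1}$. The first term on its right-hand side is then $N/2$. So at most $2C_1(K^52^l/\beta+\beta^{-2})$ indices $j$ satisfy $2^{-l-1}\beta<\varrho_j\le2^{-l}\beta$. At most $C\beta^{-2}$ indices satisfy $\varrho_j>\beta$. Counting the indices $j\le k$ gives
\[
k+1\le CK^5/\varrho_k+C(p+1)\beta^{-2}.
\]
One of the two terms is at least $(k+1)/2$. In the first case $\varrho_k\le CK^5/(k+1)$. In the second case $\varrho_k\le2\beta e^{-\beta^2(k+1)/C}$, which is at most $Ce^{-\beta^2k/C}/\sqrt{k+1}$ after enlarging $C$. $\ \blacksquare$
\medskip

We can now state the main result.

\begin{theorem}\label{main}
Let $h$ be any proper closed convex function, let $A$ be any matrix, and let the parameters of Algorithm \ref{alg} satisfy (\ref{G}). The following statements are equivalent. In (b)--(d), $B$ denotes a finite constant independent of $b$, $c$, $w^*$, $w^0$ and $k$.
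\begin{itemize}
\item[(a)] $\liminf_{a\downarrow0}\delta(a)>0$, with $\delta$ given by (\ref{delta}).
\item[(b)] For some $B$, $\ \res_k\le BR/(k+1)$.
\item[(c)] For some $B$,
\[
h_c(\wt x^k)-h_c(x)+(\wt w^k-w)\tr\J(w)\le\frac{BR\,(R+\|w-w^*\|_G)}{k+1}\qquad\forall w\in\M.
\]
\item[(d)] For some $B$, $\ \|A\wt x^k-b\|\le BR/(k+1)$.
\end{itemize}
In particular, these rates hold either for all admissible parameters or for none.
\end{theorem}
\noindent{\bf Proof } Inequality (\ref{gap}) shows that (b) implies (c). To obtain (d) from (c), take $w=(\wt x^k,\wt\lambda^k-t(A\wt x^k-b))$, div by $t$, and let $t\to\infty$.

For the other two implications we work with sequences along which $\nu\downarrow0$, and we omit their index. For complex vectors $x,\lambda,y$ with $(x,\lambda)$ bounded, put
\[
\xi=\sigma\nu,\quad a=\nu\sqrt{rs},\quad\gamma=\sqrt{s/r},\quad\hat\lambda=-i\gamma\big(1-i\nu(\theta-1)\big)\lambda,\quad\hat y=-i\gamma y.
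\]
Then the relation
\begin{equation}\label{star}
\begin{pmatrix}y-A\tr\lambda\\ Ax\end{pmatrix}=-i\nu G\begin{pmatrix}x\\ \lambda\end{pmatrix}+o(\nu)
\end{equation}
is equivalent to
\begin{equation}\label{sstar}
Ax=a\hat\lambda+o(a),\qquad A\tr\hat\lambda-\hat y=ax+o(a).
\end{equation}
Indeed, each of them forces $Ax=\mathcal O(\nu)$. Then $G(x,\lambda)=(rx+(\theta-1)A\tr\lambda,\ s\lambda)+\mathcal O(\nu)$, and the equivalence follows by substitution.

\emph{(a) implies (b).} By Theorem \ref{band} with $\alpha=0$, it suffices to find $K$ and $\beta$ such that (\ref{ritt}) holds on $(0,\beta]$. Suppose there are none. Then there are sequences $\xi\downarrow0$, $Q\in\Q$ and complex $w$ with $\|w\|_G=1$ and $T_Qw=e^{i\xi}w+o(\xi)$. Thus $w-P_Qw=-i\nu w+o(\nu)$.

Let $(x,\lambda)=P_Qw=w+\mathcal O(\nu)$. Applying (\ref{inc}) for the model problem to real and imaginary parts gives (\ref{star}), with $\mathrm{Re}\,y\in\partial q(\mathrm{Re}\,x)$ and $\mathrm{Im}\,y\in\partial q(\mathrm{Im}\,x)$. Take the real part of the Euclidean inner product of (\ref{star}) with $(x,\lambda)$. By Fenchel's equality,
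\[
q(\mathrm{Re}\,x)+q(\mathrm{Im}\,x)+q^*(\mathrm{Re}\,y)+q^*(\mathrm{Im}\,y)=\mathrm{Re}\,(\bar x\tr y)=o(\nu).
\]
The relations (\ref{sstar}) have real coefficients, so they hold for both the real and the imaginary part of $(x,\hat y,\hat\lambda)$. Choose the part in which $(x,\hat\lambda)$ has the larger norm. This norm is bounded away from zero. After normalization the triple shows that $\delta(a)\to0$, contrary to (a).

\emph{(d) implies (a).} Suppose that (a) fails. Then there are $a\downarrow0$, models $q$ and real triples $(x,\hat y,\hat\lambda)$ that satisfy (\ref{sstar}), $\|x\|^2+\|\hat\lambda\|^2=1$ and $q(x)+q^*(\hat y)=o(a)$. Since $q$ is even, Fenchel's inequality gives $|x\tr\hat y|=o(a)$. Computing $\hat\lambda\tr Ax$ from each relation in (\ref{sstar}) shows that
\begin{equation}\label{equi}
\|x\|^2\to\tfrac12,\qquad\|\hat\lambda\|^2\to\tfrac12 .
\end{equation}
Define complex vectors $\lambda,y$ by the substitution above. Let $\hat w=(x,\lambda)$, and let $G\hat v$ be the left-hand side of (\ref{star}). Then $\hat v=-i\nu\hat w+o(\nu)$.

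We turn $\hat w$ into an approximate eigenvector by an argument of Br\o ndsted--Rockafellar type \cite{BR65}. Let $\mathcal T$ be $G^{-1}$ times the operator in (\ref{inc}) for the model problem, acting separately on real and imaginary parts. If $y'\in\partial q(x')$, Fenchel's inequality gives, for all real $x_0,y_0$,
\[
(x_0-x')\tr(y_0-y')\ge x_0\tr y_0-q(x_0)-q^*(y_0).
\]
The real and imaginary parts of $(x,y)$ are $(x,0)$ and $(0,\hat y/\gamma)$. Hence, whenever $v'\in\mathcal Tw'$,
\[
\mathrm{Re}\,\langle\hat w-w',\hat v-v'\rangle_G\ge-q(x)-q^*(\hat y)/\gamma^2=-o(\nu).
\]
As $\mathcal T$ is maximal monotone, we can choose such a pair with $\nu w'+v'=\nu\hat w+\hat v$. The last inequality then gives $w'=\hat w+o(1)$, and so $v'=\hat v+o(\nu)$. For $w=w'+v'$ we have $P_Qw=w'$ and
\[
T_Qw=w-\sigma v'=e^{i\xi}w+o(\xi).
\]
Because $\|T_Q\|_G\le1$, it follows that $T_Q^kw=e^{ik\xi}w+o(1)$ for $k=\mathcal O(1/\xi)$.

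Let $l=\lceil\pi/\xi\rceil$ and fix an integer $j\ge1$. By (\ref{equi}),
\begin{equation}\label{swing}
\|\eta(T_Q^{(j+1)l}w-T_Q^{jl}w)\|=2\|\eta(w)\|+o(1)\to\sqrt2/\gamma .
\end{equation}
On the other hand, differentiate (d) at the solution provided by Lemma \ref{lin} and use (\ref{eta}). This gives
\[
\|\eta(T_Q^{k+1}w-T_Q^kw)\|\le\frac{\sigma B\|w\|_G}{s(k+1)}
\]
for real $w$, and hence for complex $w$. The left-hand side of (\ref{swing}) is therefore at most $\sigma B\|w\|_G/(sj)$. Since $\|w\|_G$ is bounded, a large $j$ gives a contradiction. $\ \blacksquare$
\medskip

By (\ref{obj}), condition (a) also gives an $\mathcal O(1/k)$ bound on the objective error at $\wt x^k$. The following corollary shows how the condition is checked.

\begin{corollary}\label{classes}
Statements (a)--(d) hold for every $A$ if $h=h_1+h_2$, where $h_1$ is convex and $C^2$ with bounded Hessian, and $h_2$ is proper closed convex and either polyhedral or separable. They also hold if $h$ is strongly convex or $A$ is injective.
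\end{corollary}
\noindent{\bf Proof } Suppose that (a) fails, and take real triples as in (\ref{equi}). If $A$ is injective, then $Ax\to0$ contradicts (\ref{equi}). If $h$ is strongly convex with modulus $\kappa$, then $Q\preceq I/(1+\kappa)$. So $\frac\kappa2\|x\|^2\le q(x)\to0$, again a contradiction.

Now let $h=h_1+h_2$. The map $u\mapsto u'=u-\nabla h_1(\prox_hu)$ is bi-Lipschitz, with inverse $u'\mapsto u'+\nabla h_1(\prox_{h_2}u')$, and $\prox_hu=\prox_{h_2}u'$. Differentiating this identity shows that $q=q_1+q_2$, where $q_1$ is one half of a Hessian form of $h_1$ and $q_2$ is a model of $h_2$. Split $\hat y=y'+y''$ so that $q^*(\hat y)=q_1^*(y')+q_2^*(y'')$. The bound on the Hessian gives $y'\to0$.

We claim that there is a subspace $E$ from a fixed finite family whose orthogonal projector $\Pi$ satisfies $x-\Pi x=o(a)$ and $\Pi y''\to0$. In the polyhedral case $q_2$ is the indicator of such a subspace, so $x\in E$ and $y''\perp E$. In the separable case $\sum_j|x_jy''_j|\le q_2(x)+q_2^*(y'')=o(a)$, and we let $E$ be spanned by the coordinates with $|x_j|\ge a|y''_j|$.

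Pass to a subsequence on which $E$ is fixed and $\hat\lambda$ converges. The first relation in (\ref{sstar}) puts the limit in $AE$, and the second puts it in $(AE)^\perp$. So the limit is zero, contrary to (\ref{equi}). $\ \blacksquare$

\section{Application to Sparse Minimization}
The test problem of \cite{BGC19} is
\begin{equation}\label{bp}
\min\{\|x\|_1\mid Ax=b\}.
\end{equation}
We report no numerical experiments. Instead we determine the worst-case behavior of the algorithm on the family (\ref{Pbc}) for this objective and for every other polyhedral one. For polyhedral $h$, define
\begin{gather*}
\Sigma=\left\{\frac{a}{\sqrt{rs+(1-\rho)a^2}}\ \Big|\ a\mbox{ is a nonzero singular value of }AQ,\ Q\in\Q\right\}\subset(0,1),\\
\Gamma(t)=\frac1{1+t}+\max_{\omega\in\Sigma\cup\{0\}}\omega e^{-\omega^2t}.
\end{gather*}
For (\ref{bp}), and for linear programs in standard form, $\Q$ consists of all coordinate projectors. The numbers $a$ are then the nonzero singular values of the column submatrices of $A$.

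\begin{theorem}\label{poly}
For every polyhedral $h$, every $A$, all parameters satisfying (\ref{G}) and all $k\ge0$,
\[
\frac13\,\Gamma(k)\ \le\ W(k)+\frac1{k+1}\ \le\ C\,\Gamma(k/C),
\]
where $C$ depends only on $\sigma$. The upper bound also holds for every separable convex $h$, with $\Sigma$ taken to be the set belonging to (\ref{bp}).
\end{theorem}
\noindent{\bf Proof } \emph{Eigenvalues.} Let $Q$ be the orthogonal projector onto a subspace $E$. By (\ref{inc}), $P_Q$ vanishes on the $G$-orthogonal complement of $E\times\R^m$. On $E\times\R^m$ it equals $(I+S)^{-1}$, where the $G$-skew-adjoint operator $S$ on this space is defined by $\langle Sw,w'\rangle_G=(\lambda')\tr Ax-\lambda\tr Ax'$.

The singular value decomposition of $A|_E$ splits $E\times\R^m$ $G$-orthogonally into the kernel of $S$ and one invariant plane for each nonzero singular value $a$. In the basis of singular vectors, the restriction of $G$ to this plane has determinant $rs-\rho a^2$. So $S$ has eigenvalues $\pm i\nu$ there, with $\nu^2=a^2/(rs-\rho a^2)$.

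Thus $I-P_Q$ is $G$-normal. Its eigenvalues other than $0$ and $1$ are the numbers $\pm i\nu/(1\pm i\nu)$, which have modulus $\omega=a/\sqrt{rs+(1-\rho)a^2}$ and real part $\omega^2$. Consequently
\begin{equation}\label{mode}
\|(I-P_Q)T_Q^k\|_G\ge\omega\big(1-\sigma(2-\sigma)\omega^2\big)^{k/2}\ge\omega e^{-\omega^2k}\qquad\mbox{if }\omega^2\le\tfrac12.
\end{equation}
If $\omega^2>\frac12$, then $\omega e^{-\omega^2k}\le2/(k+1)$. Together with (\ref{lower}), this proves the lower bound.

\emph{A band without eigenvalues.} Fix $k$. Let $\omega_-$ be the largest element of $\Sigma\cup\{0\}$ that is at most $(k+1)^{-1/2}$. Let $\omega_+$ be the smallest element of $\Sigma\cup\{1\}$ that is at least $(k+1)^{-1/2}$. Put $\alpha=10\sigma\omega_-$ and $\beta=\sigma\omega_+/10$. For $\xi>0$ with $\alpha\le\xi\le\beta$, let $Z_Q=(I+F_Q/\xi)^{-1}$. We claim that
\begin{equation}\label{range}
|\mathrm{Im}\,\langle Z_QV,V\rangle_G|\le\tfrac1{10}\|V\|_G^2\qquad\forall V\in\mathbb C^{n+m}.
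\end{equation}
For the projectors that define $\Sigma$, the matrix $Z_Q$ is $G$-normal with eigenvalues $1/(1+z)$, where $\mathrm{Re}\,z\ge0$ and $|z|\notin(\frac1{10},10)$. Their imaginary parts have modulus at most $|z|/(1+|z|^2)\le\frac1{10}$. This proves (\ref{range}) for polyhedral $h$.

For separable $h$ we adapt the determinant argument known for weighted least squares \cite{BT90}. Let $Q=\mathrm{Diag}(t)$ with $t\in[0,1]^n$. By (\ref{PQ}),
\[
Z_Q=\Psi_Q\Theta_Q^{-1},\qquad\Theta_Q=(1+\sigma/\xi)\Psi_Q-(\sigma/\xi)\,\mathrm{Diag}(Q,I_m).
\]
The variable $t_j$ occurs only in the $j$-th columns of $\Psi_Q$ and $\Theta_Q$, and it does so affinely. The $j$-th row of $\mathrm{adj}\,\Theta_Q$ does not involve the $j$-th column. Hence $\det\Theta_Q$ and $\Psi_Q\,\mathrm{adj}\,\Theta_Q$ are affine in each $t_j$. Both are therefore convex combinations of their values at the vertices of the cube, with the same weights. The determinant never vanishes on the cube, so it has constant sign. It follows that $Z_Q$ is a convex combination of its values at coordinate projectors, and (\ref{range}) holds again.

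\emph{Upper bound.} Let $\zeta=1-e^{i\xi}$ and $z_0=1/(1+\zeta/\xi)$. Then $|z_0|\le1$ and $\mathrm{Im}\,z_0\ge\sin\xi/(4\xi)>\frac15$. Given $Y$, put $V=(I+F_Q/\xi)Y$. Monotonicity gives $\|V\|_G\ge\|Y\|_G$, so by (\ref{range}),
\[
\tfrac1{10}\|Y\|_G\le\|(Z_Q-z_0I)V\|_G=\frac{|z_0|}{\xi}\|(F_Q-\zeta I)Y\|_G .
\]
This implies (\ref{ritt}) with $K=10$. Theorem \ref{band}, which also covers the case $\alpha>\beta$, yields
\[
W(k)\le C\Big(\frac1{k+1}+\omega_-+\omega_+e^{-\omega_+^2k/C}\Big).
\]
Here $\omega_-\le e\,\omega_-e^{-\omega_-^2k}$. Either $\omega_+\in\Sigma$, or $\omega_+=1$ and the last term is at most $C/(k+1)$. The upper bound follows. $\ \blacksquare$
\medskip

Suppose that $\Sigma\ne\emptyset$, and let $\omega_0=\min\Sigma$. Theorem \ref{poly} shows that the conditioning of the problem affects only a transient. For all $k\ge C\omega_0^{-2}\log(e/\omega_0)$ it gives $\res_k\le CR/(k+1)$, with a constant that does not depend on $A$, on the dimensions or on $(\theta,\rho,r,s)$. Near $k=\omega^{-2}$, for each small $\omega\in\Sigma$, the general bound (\ref{sqrt}) is attained up to a constant. Two examples complete the picture.
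\begin{itemize}
\item \emph{The term of order $1/k$ is attained.} Let $h$ be the indicator of $\R^n_+$, and let $b$ be the first column of $A$, assumed nonzero. Take $c_1=0$ and all other $c_j$ very negative. Then $x^*=(1,0,\dots,0)\tr$, $\lambda^*=0$ is a solution. Start from $x^0=0$ with $\eta(w^0-w^*)=-(\sigma k+1)b/s$. By induction, for $j\le k$ the vector in square brackets in the $x$-subproblem is $-\sigma(k-j)b/s$, and $\wt x^j=0$. Hence (\ref{eta}) gives
\[
W(k)\ge\big((\sigma k+1)^2+rs/\|b\|^2-\rho\big)^{-1/2}.
\]
\item \emph{The Euclidean norm behaves differently.} Let $h=\|x\|_2$, and let $A\ne0$ have a nontrivial kernel. For a unit vector $x$ and $t>0$, the Jacobian of $\prox_h$ at $(1+t)x$ is $xx\tr+\frac t{1+t}(I-xx\tr)$. It tends to the projector $xx\tr$ as $t\downarrow0$, and $P_Q$ is continuous in $Q$ by (\ref{PQ}). The singular value $\|Ax\|$ of $Axx\tr$ takes every small positive value. So (\ref{lower}) and (\ref{mode}) with $\omega=k^{-1/2}$ give $W(k)\ge1/(e\sqrt k)$ for all large $k$, and statements (a)--(d) of Theorem \ref{main} fail.
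\end{itemize}

\end{document}
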